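# Online Observability of Probabilistic Boolean Control Networks in Logarithmic Expected Time Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to determine the initial state of a probabilistic Boolean control network from a single run, when inputs may depend on past outputs and every initial state is possible. We give a finite necessary and sufficient condition for reaching error probability $\varepsilon$ in expected time $O(\log(1/\varepsilon))$. No ergodicity, reversibility or positivity is assumed. For networks given by rational transition tables, the condition is EXPTIME-complete. Three neighbouring problems are undecidable: the problem with time $O(\log^{1+\delta}(1/\varepsilon))$ for any fixed $\delta>0$, the problem with no time bound, and the logarithmic-time problem when the initial state is known to be one of two given states.

**Keywords:** Probabilistic Boolean control network, Observability, Sequential experiment, Identification, Decidability

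## 1. Introduction

Gene regulation is noisy, and so are its measurements. Shmulevich et al. (2002) introduced probabilistic Boolean networks to describe this, and Datta et al. (2003) added control inputs. An experimenter who wants to know the state of such a system usually has one attempt, because the system cannot be put back in the state in which it was found.

### 1.1 Probabilistic Boolean control networks

A probabilistic Boolean control network (PBCN) has an input $\mathsf i(t)$, a hidden state $\mathsf s(t)$ and an output $\mathsf o(t)$ at each time $t$.

- The state $\mathsf s(t+1)$ is random, with a distribution determined by $\mathsf i(t)$ and $\mathsf s(t)$.
- The output $\mathsf o(t)$ is a function of $\mathsf s(t)$. A noisy sensor is modelled by making its reading part of the state.

When all transitions are deterministic, the network is a Boolean control network (BCN).

An input can destroy the information that the experimenter is looking for, since two runs that meet can never be separated again. In a BCN, such an input must wait until the outputs have excluded one of the two runs. In a PBCN, the outputs may never exclude anything. The experimenter may then have to collect evidence, accept a small risk, and take an irreversible step.

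### 1.2 Related work: determining the initial state

*Deterministic networks.* Wu et al. (2019) call a BCN *online observable* if one experiment with output feedback determines every initial state. They give a decision algorithm and discuss the connection with identification. In automata theory, such experiments are adaptive distinguishing sequences, and Lee and Yannakakis (1994) decide their existence in time polynomial in the transition table. Our safe inputs come from these two papers.

*Probabilistic networks without inputs.* Zhou et al. (2019) and Fornasini and Valcher (2020) study observability of probabilistic Boolean networks. Chen and Kiefer (2014) use linear programming to decide whether two hidden Markov chains have mutually singular output laws, and Kiefer and Sistla (2016) obtain exponentially small errors. Our mimics adapt their linear condition. Azarmehr et al. (2026) identify initial states when the chain can be rewound.

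*Sequential experiments.* Expected time of order $\log(1/\varepsilon)$ is the classical benchmark for sequential experiments (Chernoff, 1959). Nitinawarat and Veeravalli (2015) treat controlled Markovian observations. Raskin and Sankur (2014) use long runs inside end components to tell fully observed models apart before an irreversible choice. Our sieves extend this idea to hidden states. The preprint arXiv:2612.24038 gives sufficient conditions and obstructions for single-run identification with irreversible branches.

*Controlled systems with hidden states.* Alur et al. (1995) study error-free tests that distinguish probabilistic machines. Lefaucheux (2021) decides whether one fixed controller makes a diagnosis arbitrarily accurate in the limit. Our controller may depend on $\varepsilon$, which is more powerful (Example 1). Letting it do so leads in general to the undecidable value 1 problem (Gimbert and Oualhadj, 2010).

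To our knowledge, no decidable criterion for logarithmic expected time was known for general controlled systems with hidden states.

### 1.3 Our contribution

We prove three theorems.

1. We characterize the PBCNs in which every initial state can be determined with error $\varepsilon$ in expected time $O(\log(1/\varepsilon))$. If the condition holds, we construct the experiment. If it fails, every family of experiments needs superlogarithmic time (Theorem 1).
2. For rational transition tables, deciding the condition is EXPTIME-complete (Theorem 2).
3. Decidability is lost if the time bound is relaxed to $O(\log^{1+\delta}(1/\varepsilon))$ or removed. It is also lost if only two given initial states have to be distinguished (Theorem 3).

So the requirement of Wu et al. that *all* initial states be determined is what makes the problem decidable.

Section 2 gives the definitions. Section 3 presents the criterion and the experiment. Section 4 treats the decision problems, Section 5 treats identification, and Section 6 concludes. The main proofs are in Appendix A and the algorithm is in Appendix B.

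## 2. Preliminaries

### 2.1 Probabilistic Boolean control networks

Write $\mathbb B=\{0,1\}$.

**Definition 1 (PBCN).** A PBCN has states $\mathcal S=\mathbb B^m$, inputs $\mathcal I=\mathbb B^\ell$, an output map $\rho$ on $\mathcal S$, and a stochastic matrix $P_i$ for each input $i$. Given the past, $\mathsf s(t+1)$ has distribution $P_{\mathsf i(t)}(\mathsf s(t),\cdot)$, and $\mathsf o(t)=\rho(\mathsf s(t))$.

We use only that $\mathcal S$ and $\mathcal I$ are finite. Any finite system can be padded to a PBCN by duplicating inputs and adding absorbing states with new outputs. This changes none of the properties below.

Fix $0<p\le 1/2$ such that every positive transition probability is at least $p$.

### 2.2 Experiments

An *experiment* has a private random seed. At each time it uses the seed and the outputs so far, including $\mathsf o(0)$, either to choose an input or to stop and name a state. Its duration $\tau$ is the number of inputs applied. It has *error at most $\varepsilon$* if, from every initial state, it stops and names that state with probability at least $1-\varepsilon$.

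**Definition 2 (Fast online observability).** Let $\mathsf T(\varepsilon)$ be the infimum of $\max_s\mathbb E_s\tau$ over experiments with error at most $\varepsilon$, where $\inf\emptyset=\infty$. A PBCN is *fast online observable* if $\mathsf T(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

For a BCN this is the online observability of Wu et al. Indeed, if the error is below $1/|\mathcal S|$, then some value of the seed gives the right answer from every initial state.

**Example 1.** Take state-nodes $s_1,s_2,s_3$, with output $s_3$. The node $s_1$ never changes.

- The input *wait* keeps $s_2$. It sets $s_3$ to $s_1$ with probability $2/3$, and to $\neg s_1$ otherwise.
- For $a\in\mathbb B$, the input $\mathit{read}_a$ sets $s_3:=s_2\wedge[s_1=a]$ and then $s_2:=0$.

We can wait $O(\log(1/\varepsilon))$ steps, estimate $s_1$ by majority, and apply the corresponding read. So the network is fast online observable. No single controller has zero error, even with an infinite run, because its first read may erase $s_2$.

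## 3. The online observability of PBCNs

To record where a run began, we attach a label to its state. Let $\mathcal X=\mathcal S\times\mathcal S$ and $n=|\mathcal X|$. An element $x=(a,s)$ has *label* $a$ and *state* $s$. Labels never change.

For an input $i$ and an output $o$, define a matrix on $\mathcal X$ by
$$M_{i,o}\big((a,s),(a',s')\big)=P_i(s,s')\,[a=a']\,[\rho(s')=o].$$
For a word $h=(i_1,o_1)\cdots(i_r,o_r)$, let $M_h$ be the product of the corresponding matrices. For $A\subseteq\mathcal X$, put
$$A_h=\{x' : M_h(x,x')>0\text{ for some }x\in A\}.$$
For a nonnegative row vector $\mu$ and a set $Y\subseteq\mathcal X$, put
$$\mu(h)=\sum_{x'}(\mu M_h)(x'),\qquad \mu(h;Y)=\sum_{x'\notin Y_h}(\mu M_h)(x').$$
Thus $\mu(h)$ is the likelihood of the outputs in $h$, and $\mu(h;Y)$ is the part due to runs that do not join a run from $Y$. We write $\delta_x$ for the unit vector at $x$ and $\mathbf 1_A$ for the indicator vector of $A$.

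**Definition 3 (Configurations and positions).** A *configuration* is a nonempty set $K\subseteq\mathcal X$ whose elements have distinct states and the same output. An input $i$ is *safe* for $K$ if $K_{(i,o)}$ is empty or a configuration for every $o$. A *position* is a pair $(x,K)$, where $K$ is a configuration and $x\in K$.

A safe input cannot make runs with different labels meet. In a position, $K$ represents the remaining candidates and $x$ the true one.

Next we describe how candidates can be discarded on statistical grounds. A *triple* $(Z,Y,K)$ consists of a configuration $K$, a nonempty set $Z\subseteq K$, and a possibly empty set $Y\subseteq K$. Here $Z$ follows a conjectured true run, and $Y$ follows the candidates to be kept. The *successors* of the triple under a safe input $i$ are
$$(Z_{(i,o)},Y_{(i,o)},K_{(i,o)})\qquad\text{for all $o$ with }Z_{(i,o)}\ne\emptyset.$$

**Definition 4 (Sieve).** Let $\mathcal F$ be a set of triples.

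- An input is *allowed* at $(Z,Y,K)\in\mathcal F$ if it is safe for $K$ and all its successors belong to $\mathcal F$.
- A *path* from this triple is a word $h$ with $Z_h\neq\emptyset$ that uses an allowed input at every step.
- A *mimic* at this triple is a pair of probability vectors, $\mu$ on $Z$ and $\nu$ on $K\setminus Y$, such that $\nu(h;Y)=\mu(h)$ for every path $h$.

The set $\mathcal F$ is a *sieve* if each of its triples has an allowed input and has no mimic.

In a sieve we choose uniformly among the allowed inputs. Let $\pi(h)$ be the product of the probabilities of these choices along a path $h$.

**Lemma 1.** *For every sieve there are $r_0\ge 1$ and $0<\gamma<1$ such that, for each of its triples $(Z,Y,K)$, all probability vectors $\mu$ on $Z$ and $\nu$ on $K\setminus Y$, and all $r$,*
$$\sum_{\text{paths }h,\ |h|=r}\pi(h)\sqrt{\mu(h)\,\nu(h;Y)}\le\gamma^{\lfloor r/r_0\rfloor}.$$

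For a set $G$ of positions, let
$$\mathcal T(G)=\{(Z,Y,K) : (x,Y)\in G\text{ for all }x\in Z\cap Y\}.$$

**Definition 5 (Resolvable positions).** Let $G_0$ consist of the positions $(x,K)$ in which all elements of $K$ have the same label. Obtain $G_{j+1}$ from $G_j$ by adding every position $(x,K)$ that satisfies one of the following rules.

- **(R1)** There are a safe input $i$, an output $o$ and an element $x'$ with $M_{i,o}(x,x')>0$ and $(x',K_{(i,o)})\in G_j$.
- **(R2)** There is a configuration $K'\supseteq K$ with $(x,K')\in G_j$.
- **(R3)** Some sieve $\mathcal F\subseteq\mathcal T(G_j)$ contains a triple $(\{x\},Y,K)$.

The positions in $G_*=\bigcup_jG_j$ are *resolvable*. The *rank* of such a position is the least $j$ for which it lies in $G_j$.

**Theorem 1.** *A PBCN is fast online observable if and only if every position is resolvable. If some position is not resolvable, then*
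$$\lim_{\varepsilon\to0}\frac{\mathsf T(\varepsilon)}{\log(1/\varepsilon)}=\infty.$$

Suppose that every position is resolvable. For each position of positive rank, fix a rule and the data that gave it this rank. The following experiment uses a threshold $\eta$ of order $\varepsilon$ and a test length $r=O(\log(1/\eta))$.

- **Step 1.** Set $K=\{(s,s):\rho(s)=\mathsf o(0)\}$.
- **Step 2.** If $K$ has only one label, stop and name it. If $K$ is empty, stop with any answer.
- **Step 3.** Choose $x\in K$ uniformly and use the rule fixed for $(x,K)$.
  - For (R1), apply $i$, observe the actual output $o$, and replace $K$ by $K_{(i,o)}$.
  - For (R2), replace $K$ by $K'$.
  - For (R3), apply random allowed inputs for $r$ steps, ending early if the observed word $h$ has $\delta_x(h)=0$. If $\delta_x(h)>0$ after $r$ steps and
  $$\mathbf 1_{K\setminus Y}(h;Y)\le\eta\,\delta_x(h),\tag{1}$$
  replace $K$ by $Y_h$. Otherwise replace $K$ by $K_h$.
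- **Step 4.** Return to Step 2, subject to a cap on the number of repetitions (Appendix A.2).

The harder direction of Theorem 1 is necessity. An arbitrary experiment can use unbounded memory and act on many time scales. We sort the candidates by posterior probability and find the least likely one needed to form an unresolvable position. If its probability decayed exponentially, then a large gap in the sorted list would produce a sieve and contradict (R3). Appendix A.3 makes this precise.

**Example 2.** In Example 1, give distinct labels to the four values of $(s_1,s_2)$. For $z\in\mathbb B$, let $K^z$ be the corresponding configuration with $s_3=z$. Let $Y^z$ be its part with $s_1=0$, and let $x^z$ be its element with $s_1=s_2=0$. The input $\mathit{read}_0$ shows that $(x^z,Y^z)\in G_1$.

The two triples $(\{x^z\},Y^z,K^z)$ form a sieve. Indeed, *wait* is allowed, and it gives output $0$ with probability $2/3$ from $x^z$ but $1/3$ from $K^z\setminus Y^z$. Hence $(x^z,K^z)\in G_2$.

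## 4. Algorithms for online observability

In this section a PBCN is given by its output table and its matrices $P_i$, with rational entries. Complexity is measured in the size of these tables.

There are exponentially many triples. Every set of triples contains a largest sieve, found by repeatedly deleting triples that have a mimic or lack an allowed input. Testing for a mimic is a linear program. This gives the algorithm in Appendix B.

**Theorem 2.** *Fast online observability of PBCNs given by rational transition tables is EXPTIME-complete.*

The next theorem marks the limits of this decidability.

**Theorem 3.** *Consider PBCNs given by rational transition tables.*

*(a) For each fixed $\delta>0$, no algorithm separates the networks with $\mathsf T(\varepsilon)=O(\log^{1+\delta}(1/\varepsilon))$ from those with $\mathsf T(\varepsilon)=\Omega(\varepsilon^{-\alpha})$ for some $\alpha>0$.*

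*(b) No algorithm separates the networks with $\mathsf T(\varepsilon)<\infty$ for all $\varepsilon>0$ from those with $\mathsf T(\varepsilon)=\infty$ for all $\varepsilon<1/4$.*

*(c) If the initial state is known to be one of two given states, it is undecidable whether it can be determined with error $\varepsilon$ in expected time $O(\log(1/\varepsilon))$.*

Part (b) is a variant of the known undecidability of the value 1 problem. We include it because the same construction proves all three parts.

## 5. Observability and identifiability

Suppose that the network is also unknown, but belongs to a given finite list of PBCNs with common inputs and outputs.

**Corollary 1.** *One experiment can identify both the network and its initial state, with error $\varepsilon$ in expected time $O(\log(1/\varepsilon))$, if and only if every position of the disjoint union of the candidates is resolvable. For rational transition tables, this problem is EXPTIME-complete.*

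*Proof.* A state of the disjoint union is a candidate together with one of its states. Apply Theorems 1 and 2. ∎

It is not enough that each candidate is observable and that the candidates can be told apart. In Example 1, regard the two values of $s_1$ as two candidates, and replace *wait* by an input that only sets $s_2:=1$. Each candidate is online observable, and the new input followed by $\mathit{read}_0$ identifies the candidate. But every first input erases $s_2$ in at least one candidate, so the two tasks cannot be done together.

## 6. Conclusions

We characterized the finite probabilistic networks whose initial state can be determined online in logarithmic expected time, and showed that this property is EXPTIME-complete. The criterion does not give the best constant in front of $\log(1/\varepsilon)$. We also leave open the corresponding problem in which the duration of every run, rather than its expectation, must be logarithmic.

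## Appendix A. Proof

### A.1 Proof of Lemma 1

Call the sum $A_r(\mu,\nu)$. Summing over paths of length $r$, we have
$$\sum\pi(h)\mu(h)=1,\qquad \sum\pi(h)\nu(h;Y)\le1.$$
By Cauchy–Schwarz, $A_r\le1$, with equality only if $\nu(h;Y)=\mu(h)$ on all these paths.

For a path $g$, let $\mu_g$ be the normalization of $\mu M_g$. Let $\nu_g$ be the normalized restriction of $\nu M_g$ to $K_g\setminus Y_g$. Omitting zero terms,
$$A_{r+r'}(\mu,\nu)=\sum_{|g|=r}\pi(g)\sqrt{\mu(g)\nu(g;Y)}\;A_{r'}(\mu_g,\nu_g).\tag{2}$$
So $A_r$ is nonincreasing in $r$.

There is no mimic, so the increasing open sets $\{A_r<1\}$ cover the compact set of pairs $(\mu,\nu)$ at each triple. There are finitely many triples. Hence $A_{r_0}\le\gamma$ uniformly for some $r_0$ and $\gamma<1$. Now iterate (2). ∎

### A.2 Proof of Theorem 1: sufficiency

Call one execution of Step 3 a *stage*. The true element at time $t$ is $(\mathsf s(0),\mathsf s(t))$. All inputs are safe, so $K$ is always a configuration or empty. Take $\eta\le1/4$.

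Suppose that the true element $x'$ lies in $K$ at the start of a stage. It can be lost only under (R3). If $x'\in Y$, it is not lost. Otherwise it is lost with probability
$$\sum_{h\text{ passing (1)}}\pi(h)\,\delta_{x'}(h;Y)\le\eta\sum_h\pi(h)\,\delta_x(h)=\eta.$$

With probability at least $1/n$, the chosen $x$ is the true element. In that case, (R1) and (R2) lower the rank of the true position with probability at least $p$. Under (R3), the test does not end early, and Lemma 1 bounds the probability that (1) fails by
$$\eta^{-1/2}\sum_h\pi(h)\sqrt{\delta_x(h)\,\mathbf 1_{K\setminus Y}(h;Y)}\le\sqrt{n/\eta}\;\gamma^{\lfloor r/r_0\rfloor}.$$
Choose $r=O(\log(1/\eta))$ so that this is at most $1/4$ for every sieve used. Then, with probability at least $1/2$, the test passes and the new true element lies in $\{x\}_h\cap Y_h$. By the definition of $\mathcal T(G_j)$, the rank has decreased.

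Let $R\geq 1$ bound all ranks, and put $a=(p/n)^R$. Call the experiment *alive* while it has not stopped and the true element has never been lost. From any history at which it is alive, it stops correctly within $R$ stages with probability at least $a$. So the expected number of stages begun alive is at most $R/a$, and the probability of a loss is at most $\eta R/a$.

Cap the number of stages at $J=R\lceil\ln(1/\eta)/a\rceil$. The error is then at most $\eta(R/a+1)$. The expected number of stages is at most $R/a+J\eta R/a=O(1)$. Each stage uses $O(\log(1/\eta))$ inputs. Take $\eta=\varepsilon/(R/a+1)$. ∎

### A.3 Proof of Theorem 1: necessity

Let $\mathcal U$ be the set of unresolvable positions, and assume it is nonempty. If $(x,K)\in\mathcal U$, Definition 5 gives the following facts.

- **(U0)** $K$ has at least two labels.
- **(U1)** If $i$ is safe for $K$ and $M_{i,o}(x,x')>0$, then $(x',K_{(i,o)})\in\mathcal U$.
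- **(U2)** $(x,K')\in\mathcal U$ for every configuration $K'\supseteq K$.
- **(U3)** No sieve contained in $\mathcal T(G_*)$ contains a triple $(\{x\},Y,K)$.

A *plan* is a deterministic rule that chooses each input from the outputs seen since the plan began. A word *follows* a plan if its inputs are chosen by that rule.

A plan is *confined for $B$ steps* at $(\{x\},Y,K)$ if, for every word $h$ that follows it with $|h|\le B$ and $\delta_x(h)>0$:

- every input of $h$ is safe for the corresponding image of $K$, and
- $(\{x\}_h,Y_h,K_h)\in\mathcal T(G_*)$.

**Lemma 2.** *Let $F:\mathbb N\to\mathbb N$ satisfy $F(r)>r$. There is $B\ge1$ with the following property. Suppose that $(x,K)\in\mathcal U$ and a plan is confined for $B$ steps at $(\{x\},Y,K)$. Then there are a word $g$ following the plan, with $\delta_x(g)>0$ and $F(|g|)\le B$, and probability vectors $\mu$ on $\{x\}_g$ and $\nu$ on $K_g\setminus Y_g$, such that*
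$$\nu(h;Y_g)=\mu(h)\tag{3}$$
*whenever $gh$ follows the plan, $|gh|\le F(|g|)$ and $\mu(h)>0$.*

*Proof.* Suppose there is a counterexample for every $B$. Pass to a subsequence in which the starting triple is fixed and the plans eventually agree up to each finite depth. The limit plan is confined for every number of steps.

Let $\mathcal F$ be the set of triples that the limit plan reaches along words with $\delta_x(h)>0$. Then $\mathcal F\subseteq\mathcal T(G_*)$, and the inputs of the plan are allowed in $\mathcal F$. By (U3), $\mathcal F$ is not a sieve. So it has a mimic at the triple reached by some word $g$, and this mimic satisfies (3) for the limit plan.

All sufficiently late plans in the subsequence agree with the limit up to depth $F(|g|)$ and have $B\ge F(|g|)$. They are therefore not counterexamples. ∎

We will also use Ville's inequality: a nonnegative supermartingale with initial mean at most $m_0$ ever reaches $b>0$ with probability at most $m_0/b$.

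Fix $(x_0,K_0)\in\mathcal U$ and $0<\theta<1$. Put
$$c=\ln(1/p),\qquad \beta=\frac{\theta}{16(1+2c)},\qquad H=\left\lfloor\frac{\ln(1/\varepsilon)}{2\theta}\right\rfloor.$$
We show that, for all sufficiently small $\varepsilon$, every experiment with error at most $\varepsilon$ has expected duration at least $H/2$ from the state of $x_0$. Since $\theta$ is arbitrary, this proves the theorem.

**The potential.** Start the experiment from a uniformly random element $x(0)$ of $K_0$, and call the resulting law $\mathbb Q$. Let $x(t)$ be the true labelled state. The elements of $K_0$ have distinct states, so the experiment determines the label with $\mathbb Q$-probability at least $1-\varepsilon$. After it stops, continue the run with a fixed input.

Given the seed and the outputs up to time $t$, let $w_t$ be the $\mathbb Q$-posterior of $x(t)$. Let $e_t$ be the conditional probability that the experiment fails to give the right label. Then $e_t$ is a nonnegative $\mathbb Q$-martingale with mean at most $\varepsilon$.

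Define the *level* $\lambda_t(x)=-\ln w_t(x)$ and the potential
$$v_t=\min_{K:\,(x(t),K)\in\mathcal U}\ \max_{x\in K}\lambda_t(x)\in[0,\infty].$$
A successor of $x$ along the observed input and output has level at most $\lambda_t(x)+c$. So, by (U1), if the input at time $t$ is safe for a minimizing configuration, then
$$v_{t+1}\le v_t+c.\tag{4}$$

From now on, probabilities and expectations refer to $\mathbb P=\mathbb Q(\,\cdot\mid x(0)=x_0)$. We have $\mathbb P\le n\mathbb Q$ and $v_0\le\ln n$.

**Choice of a scale.** Given $D\ge1$, choose an integer-valued function $F$ with $F(r)>r$ and
$$\beta p^rF(r)\ge cr+2D+\ln n+1.\tag{5}$$
Take $B$ from Lemma 2, and put
$$D'=2D+\ln n+cBp^{-B}+1.$$
Call time $t$ *crowded* if $v_t<\infty$ and $D<|\lambda_t(x)-v_t|\le D'$ for some $x\in\mathcal X$.

Starting from $D=1$ and repeatedly replacing $D$ by $D'$, form $\lceil n/\beta\rceil$ disjoint intervals $(D,D']$. Each time is crowded for at most $n$ of them. So for one of them,
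$$\mathbb E\,\#\{t\le2H:t\text{ is crowded}\}\le\beta(2H+1).\tag{6}$$
Fix this choice. It comes from a finite list that depends on neither $\varepsilon$ nor the experiment. We may therefore assume $H\ge B$.

**Critical times.** Suppose that $v_t<\infty$ and the experiment has not stopped before $t$. Put
$$K=\{x:\lambda_t(x)\le v_t+D\}.$$
Given the seed and the past outputs, the rest of the experiment is deterministic. Call $t$ *critical* if $K$ is not a configuration, or if, after some continuation $h$ with $|h|\le B$ and $\delta_{x(t)}(h)>0$, the experiment stops or chooses an input that is unsafe for $K_h$.

At a critical time,
$$e_t\ge p^{B+1}e^{-v_t-D}.\tag{7}$$
To see this, take an earliest violation. Then two elements of $K$ with different labels can both produce the same continuation, of length at most $B+1$, after which either their states coincide or the experiment stops. For a stop, this follows from (U2), (U1) and (U0). Each of the two runs has posterior probability at least $p^{B+1}e^{-v_t-D}$. The answer has the same distribution after both runs, so their error probabilities sum to at least one. This gives (7).

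If $t$ is not critical, then $(x(t),K)\in\mathcal U$ by (U2).

**Rounds.** We divide the run into consecutive rounds of between $1$ and $B$ steps, starting at time $0$. The division ends at the first starting time $\zeta$ such that $\zeta\ge H$, or $v_\zeta>\theta H$, or $\zeta$ is critical. Every round begins at a noncritical time, so $\tau\ge\zeta$.

For a round, let $L$ be its length, $\Delta v$ the change in $v$, and $C$ the number of crowded times in it, including both endpoints. We construct each round so that, conditionally on the whole past at its start,
$$\mathbb E[\Delta v-cC]\le\beta\,\mathbb E L.\tag{8}$$
The past includes the true states and the auxiliary coins introduced below.

Let the round start at $t$, and write $v=v_t$, $w=w_t$ and $x=x(t)$. If $t$ is crowded, take one step. Then (8) follows from (4).

Otherwise put $Y=\{x':\lambda_t(x')<v-D'\}$. Since $t$ is not crowded, elements outside $Y$ have level at least $v-D$, and elements outside $K$ have level above $v+D'$. Hence, for every word $h$ of length at most $B$,
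$$\begin{aligned}
(wM_h)(x')&\ge p^Be^{-v-D} &&\text{if }x'\in K_h,\\
(wM_h)(x')&\le ne^{-v-D'} &&\text{if }x'\notin K_h,\\
(wM_h)(x')&\le ne^{-v+D} &&\text{if }x'\notin Y_h.
\end{aligned}\tag{9}$$

Along the observed word $h$, the posterior is proportional to $wM_h$. By (9), every element of $K_h$ is more likely than every element outside it. By (U1), $K_h$ and the true element form a position in $\mathcal U$. So every minimizing configuration is contained in $K_h$, and (4) holds at each of the next $B$ steps.

The continuation of the experiment defines a plan on the words of length at most $B$ that are possible from $x$. Extend it arbitrarily to other words. There are two cases.

*Case 1: the plan is not confined for $B$ steps at $(\{x\},Y,K)$.*

Its inputs are safe. So there are a word $g$ following it, with $|g|\le B$, and an element $x'\in\{x\}_g\cap Y_g$ such that $(x',Y_g)\in\mathcal U$. The word $g$ is nonempty, by the minimality of $v$.

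Let the round have length $|g|$. Always $\Delta v\le cB$. With probability at least $p^B$, the observed word is $g$ and the true element becomes $x'$, in which case $\Delta v\le cB-D'$. Thus
$$\mathbb E\,\Delta v\le cB-p^BD'\le0,$$
which proves (8).

*Case 2: the plan is confined.*

Take $g,\mu,\nu$ from Lemma 2, and put $r=|g|$. Run $r$ steps. If the observed word is $g$ and the true element is $x'$, declare the round *locked* with probability
$$\frac{p^r\mu(x')}{M_g(x,x')}\le1,$$
using an auxiliary coin that does not affect the run. A locked round lasts $F(r)$ steps in total. Any other round ends after the $r$ steps.

The probability of locking is $p^r$, so $\mathbb EL\ge p^rF(r)$. In particular, a round with $r=0$ is always locked. An unlocked round has $\Delta v\le cr$.

Given locking, the true element at time $t+r$ has distribution $\mu$, so a continuation $h$ has probability $\mu(h)$. The ratio
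$$\frac{w(gh)}{w(g)\,\mu(h)}$$
is then a nonnegative supermartingale starting at $1$. Let $\Xi\ge0$ be the maximum of its logarithm during the round. Ville's inequality gives $\mathbb E[\Xi\mid\text{locked}]\le1$.

Consider a time $t'=t+r+|h|$ in a locked round. Coordinatewise, $wM_g\ge p^re^{-v-D}\nu$. By (3), the vector $wM_{gh}$ therefore has mass at least $p^re^{-v-D}\mu(h)$ on $K_{gh}\setminus Y_{gh}$. Its total mass is $w(gh)\le e^{\Xi}\mu(h)$. So the most likely element $x^*$ of $K_{gh}\setminus Y_{gh}$ satisfies
$$\lambda_{t'}(x^*)\le v+D+cr+\ln n+\Xi.\tag{10}$$
Also, $v_{t'}$ is at most the largest level in $K_{gh}$. The first and third lines of (9) give
$$v_{t'}-\lambda_{t'}(x^*)\le2D+cB+\ln n\le D'.$$
If $t'$ is not crowded, it follows that $v_{t'}\le\lambda_{t'}(x^*)+D$.

Apply this and (10) at the last uncrowded time $t'\ge t+r$ of the round, and use (4) afterwards. If there is no such time, use (4) throughout. In either case,
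$$\Delta v-cC\le cr+2D+\ln n+\Xi.$$
Averaging over locked and unlocked rounds and using (5) proves (8).

**Conclusion.** There are at most $H$ rounds, and $\zeta\le2H$. Each time is counted in at most two rounds. Summing (8) and using (6),
$$\mathbb Ev_\zeta\le\ln n+2\beta H+2c\beta(2H+1)\le\theta H/4$$
for small $\varepsilon$. Hence $\mathbb P(v_\zeta>\theta H)\le1/4$.

By (7), Ville's inequality under $\mathbb Q$, and $\mathbb P\le n\mathbb Q$,
$$\mathbb P(\zeta\text{ is critical and }v_\zeta\le\theta H)\le n\varepsilon p^{-B-1}e^{\theta H+D}=O(\sqrt\varepsilon).$$
So $\mathbb P(\tau\ge H)\ge\mathbb P(\zeta\ge H)\ge1/2$ for all sufficiently small $\varepsilon$. ∎

### A.4 A construction for the lower bounds

A *task* is a finite probabilistic control system with a start state $q_0$. Some of its states are marked *tick*, and some others are marked *fail*.

From a task we build a network $\mathcal N$. It has two absorbing states $z_0,z_1$, each with its own output. Its other states are the tuples $(q,f,b,d)$, where $q$ is a task state, $f,b\in\mathbb B$, and the display $d$ is either blank or a pair consisting of a task state and a bit. Such a state outputs $d$ and the task output of $q$. The inputs act as follows.

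- A task input moves $q$, keeps $b$ and blanks $d$. If it enters a tick state, it sets $f:=0$ with probability $1/2$. If it enters a fail state, it sets $f:=1$. Otherwise $f$ is unchanged.
- The input *restart* sends $(q,f,b,d)$ to $(q_0,1,b,(q,f))$.
- The input *read* sends $(q,f,b,d)$ to $z_b$ if $f=0$, and to $z_0$ if $f=1$.

Start from $(q_0,1,b,d)$. At the first read, let $\kappa$ be the number of ticks since the most recent fail or restart, or since the start if there was none. Put $\kappa=0$ if there is no read. The coins used at these ticks have not been observed. Given the task states, inputs and outputs before the read, $f=1$ therefore has probability $2^{-\kappa}$. This has two consequences.

**(N1)** The initial output and one restart reveal the whole initial state except $b$. Following the restart by any strategy that ends with a read gives error at most $\mathbb E2^{-\kappa}$.

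**(N2)** Every experiment with error at most $\varepsilon$ satisfies $\mathbb E2^{-\kappa}\le2\varepsilon$. To see this, couple the runs for $b=0$ and $b=1$. Their outputs agree unless the first read finds $f=0$.

Call a task *fragile* if there are $C_0$ and $\gamma_0<1$ such that, from any state and under any strategy, the probability of $k$ ticks before the next fail, restart or read is at most $C_0\gamma_0^k$.

**(N3)** If the task is fragile, then $\mathsf T(\varepsilon)=\Omega(\varepsilon^{-\alpha})$ for some $\alpha>0$.

Indeed, put $k=\lfloor\log_2(1/(8\varepsilon))\rfloor$. By (N2), $\mathbb P(\kappa<k)\le1/4$. A union bound over the time at which the final run of ticks begins gives $\mathbb P(\kappa\ge k)\le C_0\gamma_0^k\,\mathbb E\tau$. Together these prove (N3).

### A.5 Proof of Theorem 2

*Membership.* We verify the algorithm in Appendix B. There are $2^{O(n)}$ positions and triples, so both loops have exponentially many iterations.

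Suppose that a sieve $\mathcal F_0$ is contained in the current set $\mathcal F$. Every input allowed in $\mathcal F_0$ is allowed in $\mathcal F$. A mimic for $\mathcal F$ at a triple of $\mathcal F_0$ would thus also be a mimic for $\mathcal F_0$. So no triple of $\mathcal F_0$ is deleted, and the inner loop returns the largest sieve in $\mathcal T(G)$.

To test for mimics, associate with each triple $u=(Z,Y,K)$ the space $V_u$ spanned by the pairs of column vectors
$$(M_h\mathbf 1,\ -M_h\mathbf 1_{\mathcal X\setminus Y_h})$$
over all paths $h$ from $u$. These are the smallest spaces that contain the vectors for the empty word and satisfy
$$(M_{i,o}\oplus M_{i,o})V_{u'}\subseteq V_u$$
for every allowed transition from $u$ to $u'$ with letter $(i,o)$.

They can be computed with at most $2n|\mathcal F|$ additions of a basis vector. Each basis vector comes from a path of at most that length, so it has exponential bit size. A mimic is a pair $(\mu,\nu)$ of probability vectors with the prescribed supports that annihilates $V_u$. Its existence is a linear program of exponential size. The whole algorithm therefore takes exponential time.

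*Hardness.* The following problem is EXPTIME-complete (Reif, 1984; Berwanger and Doyen, 2008). We are given a finite system with an initial state, a total nondeterministic transition relation for each action, an observation of each state, and a set of bad states. We must decide whether an observation-based strategy avoids the bad states on every play. We may assume that bad states are absorbing and recognizable, and that the initial state is not bad.

Turn the system into a task. Let $q_0$ be a copy of the initial state with a new output. From a state that is not bad, each action leads with probability $1/2$ to $q_0$, and otherwise to a uniformly chosen successor. Mark the bad states *fail* and all others *tick*.

If there is a winning strategy, begin it again at each visit to $q_0$. This gives $k$ ticks in $k$ steps, so (N1) gives $\mathsf T(2^{-k})\le k+2$.

Otherwise, by König's lemma, there is $d_0$ such that every deterministic strategy has a losing play of length at most $d_0$. In any $d_0+1$ consecutive task steps, the probability of jumping to $q_0$ and following such a play is bounded below, unless a fail has already occurred. So the task is fragile. By (N3), $\mathcal N$ is not fast online observable.

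The construction has polynomial size. ∎

### A.6 Proof of Theorem 3

We use the following theorem (Condon and Lipton, 1989; Madani et al., 2003). For each fixed $0<\xi<1/2$, no algorithm separates these two kinds of rational probabilistic finite automata:

- *Yes-instances:* some word is accepted with probability at least $1-\xi$.
- *No-instances:* every word is accepted with probability at most $\xi$.

We amplify by unanimous votes, an idea going back to Freivalds (1981) and used by Gimbert and Oualhadj (2010).

Given an automaton, construct a task whose inputs are its letters and two separators. The first separator ends a run of the automaton and begins another. The second ends both the run and the current *vote*. The task remembers whether all completed runs in the vote accepted, and whether all rejected.

At the end of a vote, the task enters one of three copies of its start state: a tick copy if all runs accepted, a fail copy if all rejected, and the unmarked copy $q_0$ otherwise. Call the vote *decisive* in the first two cases. In the *visible* version, the output reports ticks and fails and nothing else. In the *hidden* version, the task output is constant.

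Nothing is learned during a vote. In a no-instance, each run accepts with probability below $1/2$. A vote is therefore at least as likely to end in a fail as in a tick. Apart from a vote already in progress, each further tick precedes the next fail with probability at most $1/2$. So the task is fragile.

In a yes-instance, let each vote consist of $j$ runs of a fixed word accepted with probability at least $1-\xi$. A decisive vote is then a fail with probability at most $(\xi/(1-\xi))^j$. The expected time to the next decisive vote is $O(j(1-\xi)^{-j})$.

**(a)** Use the visible version, with $\xi$ so small that
$$\frac{\ln(1/(1-\xi))}{\ln((1-\xi)/\xi)}<\delta.$$
In a yes-instance, given $k$, choose the least $j$ with $(\xi/(1-\xi))^j\le1/(2k)$. A decisive vote takes expected time $O(k^\delta)$. Any $k$ successive decisive votes are all ticks with probability at least $1/2$. Wait for such a run and then read. By (N1), $\mathsf T(2^{-k})=O(k^{1+\delta})$. In a no-instance, (N3) applies.

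**(b)** Use the hidden version. In a yes-instance, choose $k$ large, then $j$ large, and then a large fixed number of votes. With probability arbitrarily close to one, there are at least $k$ decisive votes and the last $k$ are ticks. By (N1), $\mathsf T(\varepsilon)$ is finite for every $\varepsilon>0$.

In a no-instance, condition on the inputs and outputs before the first read. The votes since the last restart are independent, and each is at least as likely to be a fail as a tick. So the probability that there is a last decisive vote and that it is a tick is at most $1/2$. Hence $\mathbb P(\kappa=0)\ge1/2$, and (N2) gives $\varepsilon\ge1/4$.

**(c)** Use the network of part (a) with $\delta=1/2$, and add an opening phase. Its states are the pairs $(q,b)$ with $q$ an unmarked task state, and their outputs do not depend on $b$. Task inputs move $q$ as before, except that a tick leads to $z_b$. A fail, restart or read leads to the state $(q_0,1,b,\text{blank})$ of $\mathcal N$. The two given initial states are $(q_0,0)$ and $(q_0,1)$.

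In a yes-instance, put $k=\lceil\log_2(1/\varepsilon)\rceil$ and use the votes of part (a). The opening phase takes expected time $O(k^{1/2})$ and reveals $b$ except with probability at most $1/(2k)$. In the remaining case, use the experiment of part (a). The total expected time is
$$O(k^{1/2})+\frac1{2k}\,O(k^{3/2})=O(\log(1/\varepsilon)).$$

In a no-instance, let $W$ be the event that the opening phase ends in a tick. Then $\mathbb P(W)\le1/2$. Define $\kappa$ at the first read after entering $\mathcal N$. The coupling in (N2) gives $\mathbb E[2^{-\kappa};W^c]\le2\varepsilon$. Hence, with $k=\lfloor\log_2(1/(8\varepsilon))\rfloor$,
$$\mathbb P(W^c\text{ and }\kappa\ge k)\ge1/4.$$
The union bound in (N3) now gives $\mathbb E\tau=\Omega(\varepsilon^{-\alpha})$ for some $\alpha>0$. ∎

## Appendix B. Algorithm

**Input:** the rational transition tables and the output table of a PBCN.

**Output:** whether the PBCN is fast online observable.

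```
G := the positions whose configuration has one label
repeat
    F := T(G)
    while some triple of F has no allowed input or has a mimic
        delete that triple from F
    New := the positions obtained from G by (R1) or (R2),
           together with all (x,K) such that ({x},Y,K) is in F for some Y
    G := G ∪ New
until G does not change
return whether G contains every position
```
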